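# The Exact Rank up to which Partial Quantum Shadows Determine the Full State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial quantum shadow tomography uses single-qubit Pauli settings to estimate the density matrix elements $\rho_{xy}$ of a given active order, that is, of a given Hamming distance between $x$ and $y$. Assembling the whole matrix from all orders takes $3^n$ settings. We ask when the low orders already fix the others. We prove that the elements of active order at most $k$ determine almost every $n$-qubit state of rank $r$, among states of rank at most $r$, if and only if $2r\le\sum_{j\le k}\binom nj$. This holds for $k=1$ and all $n\ge3$, and for every $k$ when $n\ge80k$. In particular, $2n+1$ fixed local settings suffice up to rank $\lfloor(n+1)/2\rfloor$. The proof combines an explicit Fourier construction with an induction that adds one qubit at a time without losing any rank. If competing states of arbitrary rank are allowed, we show that the threshold falls to $\Theta(n^{\lfloor k/2\rfloor})$ for fixed $k$.

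## I. Introduction

Shadow tomography and classical shadows [1,2] predict properties of a quantum state without reconstructing it. Partial quantum shadow tomography (PQST), introduced by Sengupta, Chatterjee, Sreejith and Mahesh [3], specializes this idea to groups of density matrix elements. An element $\rho_{xy}$ has active order $j$ if the bit strings $x$ and $y$ differ in $j$ places. These elements are obtained from the settings that measure $j$ qubits along $X$ or $Y$ and the others along $Z$. Related schemes reach the same groups through GHZ-type measurements [4,5]. In Ref. [3], the full state is assembled by measuring every order.

For a state of low rank, the measured elements constrain the unmeasured ones. Low rank has been exploited with random Pauli observables [6] and with generic local observables [7]. Almost all pure states are fixed by $2n+1$ product bases [8,9], and single-active elements underlie the certification protocol of Ref. [10]. For mixed states, Refs. [11,12] design patterns of elements with large, fully measured blocks, and recover the rest by linear algebra.

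The PQST pattern has only small blocks. At order one, two rows share at most two measured columns. For rank $r\ge2$, therefore, no $(r+1)\times(r+1)$ minor has a single missing entry to solve for. Uniqueness of completion for such patterns is a problem in rigidity theory [13–15]. The general sufficient condition of Garamvölgyi, Jackson, Jordán and Villányi [16] asks for connectivity of order $r^3$. With $D$ measured entries per row, it certifies ranks of order at most $D^{1/3}$, whereas counting parameters allows $D/2$.

Here we show that PQST attains the counting bound exactly, including the borderline case $2r=D$. In Sec. II we state the result and reduce it to a linear problem. Sec. III solves that problem for single-active elements, and Sec. IV treats higher orders. Sec. V considers competing states of arbitrary rank, and Sec. VI discusses statistical errors. We conclude in Sec. VII. The longer proofs are in the appendices.

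## II. Theory

### A. The measured elements

Let $N=2^n$ and $1\le k\le n$. Write $|x|$ for the Hamming weight and $\Gamma(x)$ for the Hamming ball of radius $k$ about $x$. Its size is

$$
D=D(n,k)=\sum_{j=0}^k\binom nj .
$$

Let $\mathcal P_k$ keep the entries $(x,y)$ of a matrix with $|x\oplus y|\le k$ and set the others to zero.

PQST up to order $k$ uses the $\sum_{j\le k}2^j\binom nj$ Pauli settings with at most $k$ letters $X$ or $Y$. Their outcome probabilities are equivalent to the expectation values of all Pauli strings with at most $k$ such letters, and hence to $\mathcal P_k(\rho)$. These data comprise $ND$ real numbers, one combination of which is the trace.

### B. Completeness and parameter counting

Following Ref. [11], we call order $k$ *rank-$r$ complete* if almost every state $\rho$ of rank $r$ is the only state of rank at most $r$ with data $\mathcal P_k(\rho)$. We call it *rank-$r$ strictly complete* if the same holds against states of every rank. "Almost every" refers to $\rho=GG^\dagger/\mathrm{Tr}(GG^\dagger)$, with Lebesgue measure on $G\in\mathbb C^{N\times r}$.

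**Theorem 1.** *Suppose that $k=1$ and $n\ge3$, or that $n\ge80k$. Let $1\le r\le N$.*

*(i) If $2r\le D$, then order $k$ is rank-$r$ complete.*

*(ii) If $2r>D$, then almost every state of rank $r$ shares its data with a continuum of states of rank $r$.*

Some instances are listed below.

| Qubits $n$ | Order $k$ | Settings | Largest rank |
|---|---|---|---|
| 3 | 1 | 7 | 2 |
| 10 | 1 | 21 | 5 |
| 160 | 1 | 321 | 80 |
| 160 | 2 | 51201 | 6440 |

Part (ii) is a dimension count. With $h_2$ the binary entropy, the standard bound $D(m,k)\le2^{mh_2(k/m)}$ and $h_2(1/34)<1/5$ give

$$
D(m,k)^5\le2^m\qquad\text{for }m\ge34k. \tag{1}
$$

Put $r_0=\lfloor D/2\rfloor+1$. Then $N(2r_0-D)>r_0^2$, by Eq. (1) if $n\ge80k$ and by direct inspection if $k=1$, $n\ge3$. Positive semidefinite matrices of rank $r$ form a connected real-analytic manifold of dimension $2Nr-r^2$. This dimension increases with $r\le N$, so it exceeds $ND$ for $r\ge r_0$. The differential of $\mathcal P_k$ has constant rank on an open subset of full measure, where its fibres are manifolds of positive dimension. The trace is constant along each fibre, which proves (ii).

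### C. The linearized problem

For part (i), we work with complex matrices $UV^T$, where $U$ and $V$ are unrelated. As in Ref. [15], we also let them have different numbers of columns. A pair of *type* $(a,b)$ consists of $U\in\mathbb C^{N\times a}$ and $V\in\mathbb C^{N\times b}$, each with independent columns. Define

$$
T(U,V)=\{\Phi V^T+U\Psi^T:\ \Phi\in\mathbb C^{N\times b},\ \Psi\in\mathbb C^{N\times a}\}.
$$

For $a=b=r$, this is the tangent space to the rank-$r$ matrices at $UV^T$. The matrix $\Phi V^T+U\Psi^T$ vanishes exactly when $(\Phi,\Psi)=(UC,-VC^T)$ for some $C\in\mathbb C^{a\times b}$. We call such $(\Phi,\Psi)$ *trivial*. Thus $\dim T(U,V)=N(a+b)-ab$.

The pair is *rigid* if

$$
\mathcal P_k(\Phi V^T+U\Psi^T)=0 \tag{2}
$$

has only trivial solutions, that is, if $\mathcal P_k$ is injective on $T(U,V)$. It is *rigid without row $x$* if this holds after row $x$ is deleted from $U$, from $\Phi$ and from Eq. (2), with the columns of $U$ remaining independent. Both properties survive the removal of columns of $U$ or $V$, since that only shrinks $T(U,V)$.

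We call $(n,k;a,b)$ *good* if $b\le D$ and some pair of type $(a,b)$ is rigid without some row. "Generic" will mean outside a proper algebraic subset. Both forms of rigidity are maximal-rank conditions, and translating all bit strings preserves the pattern. A generic pair of a good type is therefore rigid without each row. It is also rigid, because $V$ has independent columns on $\Gamma(x)$, so the equations in row $x$ fix the remaining row of $\Phi$.

The next two lemmas are proved in Appendices A and B.

**Lemma 1.** *If $(n,k;r,r)$ is good, then order $k$ is rank-$r$ complete.*

**Lemma 2.** *For $1\le k\le n$, the types $(0,D)$ and $(D-1,1)$ are good. By transposition, generic pairs of types $(D,0)$ and $(1,D-1)$ are rigid.*

## III. Completion from single-active elements

For $k=1$ we have $D=n+1$, and a suitable pair can be written down.

**Lemma 3.** *If $a+b=n+1$ and $1\le b\le a$, then $(n,1;a,b)$ is good.*

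*Proof.* By Lemma 2 we may assume $b\ge2$. Divide the first $n-1$ qubits into sets $I$ and $J$ of sizes $a-1$ and $b-1$. Take

$$
U_{x,0}=V_{x,0}=1,\qquad U_{x,i}=2^{x_n}(-1)^{x_i},\qquad V_{x,j}=(-1)^{x_n+x_j},
$$

for $i\in I$ and $j\in J$. The columns of each matrix are already independent on the rows with $x_n=1$.

Suppose that $M=\Phi V^T+U\Psi^T$ satisfies Eq. (2) in all rows $x\ne0$. Put $\lambda_i(y)=U_{y,i}\Psi_{y,i}$ and $\mu_j(x)=-V_{x,j}\Phi_{x,j}$. Then

$$
M_{xy}=\sum_{i\in I\cup\{0\}}\frac{U_{x,i}}{U_{y,i}}\lambda_i(y)-\sum_{j\in J\cup\{0\}}\frac{V_{y,j}}{V_{x,j}}\mu_j(x).
$$

Let $f=\lambda_0+\sum_{i\in I}\lambda_i$, and let $e_i$ be the string with a single 1 in position $i$. The diagonal equations and those that flip a qubit of $J$ give

$$
\mu_0(x)+\sum_{j\in J}\mu_j(x)=f(x),\qquad \mu_j(x)=\tfrac12[f(x)-f(x\oplus e_j)]
$$

for $x\ne0$. We define the deleted row of $\Phi$ by the same formulas. The equations that flip a qubit of $I$ give

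$$
\lambda_i(y)=\tfrac12[f(y)-f(y\oplus e_i)]+\epsilon_i\delta_{y,e_i},
$$

where the unknown number $\epsilon_i$ accounts for the deleted entry $(0,e_i)$.

Write strings as $(z,x_n)$. The equations that flip the last qubit read

$$
\begin{aligned}
f(z,0)+\sum_{i\in I}\lambda_i(z,0)-f(z,1)+2\sum_{j\in J}\mu_j(z,1)&=0,\\
f(z,1)-\frac12\sum_{i\in I}\lambda_i(z,1)-f(z,0)+2\sum_{j\in J}\mu_j(z,0)&=\epsilon\,\delta_{z,0},
\end{aligned}
$$

with one further unknown $\epsilon$. For $S\subseteq I\cup J$, let $\chi_S(z)=\prod_{l\in S}(-1)^{z_l}$ and $F_c=\sum_z\chi_S(z)f(z,c)$. With $s=|S\cap I|$ and $t=|S\cap J|$, we obtain

$$
\begin{pmatrix}1+s&2t-1\\2t-1&1-s/2\end{pmatrix}
\begin{pmatrix}F_0\\F_1\end{pmatrix}
=\begin{pmatrix}-\sum_{i\in I}\epsilon_i\chi_S(e_i)\\ \epsilon\end{pmatrix}. \tag{3}
$$

The determinant is $-\tfrac12s(s-1)-4t(t-1)$. It vanishes only for the $ab$ sets $S$ with $s,t\le1$. For these sets the matrix has rank one, and Eq. (3) requires

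$$
\sum_{i\in I}\epsilon_i\chi_S(e_i)=(-1)^t(1+s)\epsilon .
$$

The choices $S=\emptyset$ and $S=\{j\}$ with $j\in J$ give $\epsilon=\sum_i\epsilon_i=0$. The choice $S=\{i\}$ with $i\in I$ then gives $\epsilon_i=0$.

The solution is therefore determined by $f$, which has one free parameter for each of the $ab$ singular sets. The trivial solutions already have dimension $ab$, so there are no others. ∎

## IV. Generalization to higher active orders

Fixing the last bit of the row and column labels divides a matrix into four blocks on $n-1$ qubits. The diagonal blocks are measured to order $k$ and the off-diagonal blocks to order $k-1$. Correspondingly,

$$
D=D_++D_-,\qquad D_+=D(n-1,k),\qquad D_-=D(n-1,k-1).
$$

The main step is to show that the types add in the same way.

**Lemma 4.** *Let $k\ge2$ and $2^n\ge D^5$. Let $a_\pm,b_\pm$ be nonnegative integers with $a_\pm+b_\pm=D_\pm$, $a_-\le a_+$ and $1\le b_-\le b_+$. Assume that*

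1. *$(n-1,k;a_+,b_+)$ and $(n-1,k-1;a_-,b_-)$ are good, and*
2. *generic pairs of type $(a_-+1,b_--1)$ are rigid on $n-1$ qubits at order $k-1$.*

*Then $(n,k;a_++a_-,b_++b_-)$ is good.*

The proof, in Appendix C, specializes $(U,V)$ so that each block becomes a smaller instance of Eq. (2). The specialized pair need not be rigid, because the two halves can move relative to each other. However, each diagonal block has $a_+b_+$ redundant equations. A small perturbation makes these equations constrain the relative motion, and we show that they eliminate it. The strategy of specializing while retaining first-order conditions follows the differential Horace method of Alexander and Hirschowitz [17].

In Appendix D we iterate Lemma 4 so that the recursion ends before the condition $2^n\ge D^5$ can fail. This gives the following.

**Theorem 2.** *If $n\ge80k$, $a+b=D$ and $1\le b\le a$, then $(n,k;a,b)$ is good.*

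*Proof of Theorem 1(i).* The type $(D-r,r)$ is good by Lemma 3 or Theorem 2. Removing columns shows that $(r,r)$ is good, and Lemma 1 applies. ∎

## V. Competing states of arbitrary rank

The rank restriction on the competing state in Theorem 1 cannot be removed. Here and below, $\operatorname{col}$ denotes the column space.

**Theorem 3.** *Let $j=\lfloor k/2\rfloor$. Order $k$ is rank-$r$ strictly complete if $r<D(n,j)$. It is not rank-$r$ strictly complete if $2(2n)^j\le r<N$.*

*Proof.* The first statement uses measured principal blocks, as in Refs. [11,12], and is vacuous for $j=0$. Let a state $\sigma$ have the same data as $\rho\propto GG^\dagger$, with $G$ generic. Every ball of radius $j$ labels a fully measured principal block. If $c$ is supported on such a ball and $G^\dagger c=0$, then $c^\dagger\sigma c=0$, so $\sigma c=0$. Each column $\phi$ of $\sigma$ therefore agrees on every such ball with a vector in $\operatorname{col}G$.

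Consequently, for any vector $v$ there is a $\Psi$ with $\mathcal P_j(\phi v^T+G\Psi^T)=0$. By Lemma 2, a generic pair $(G,v)$ is rigid at order $j$, so $\phi\in\operatorname{col}G$. Hence $\sigma=GCG^\dagger$ for some matrix $C$. One measured block fixes $C$, and $\sigma=\rho$.

For the second statement, we use the BCH construction [18]. There is a binary linear code $\Lambda$ of length $n$, with no nonzero word of weight below $2j+2$, and with codimension at most $1+j\lceil\log_2(n+1)\rceil$. The state

$$
\rho_0=\frac1N\sum_{c\in\Lambda}X_1^{c_1}\cdots X_n^{c_n}
$$

has rank $N/|\Lambda|\le2(2n)^j$, and $\mathcal P_k(\rho_0)=\mathbb 1/N$. The rank-$r$ states sufficiently close to $\rho_0$ form a set of positive measure. For each of them, $\mathcal P_k(\rho)$ is itself a state of full rank with the same data as $\rho$. ∎

For fixed $k$, completeness thus extends to rank $\Theta(n^k)$, and strict completeness only to rank $\Theta(n^{\lfloor k/2\rfloor})$. Proposition 1 of Ref. [11] derives strict completeness from completeness when the diagonal is measured, in a framework based on Schur complements. Theorems 1 and 3 show that this implication does not extend to arbitrary patterns. It already fails for $n=3$, $k=1$ and $r=2$.

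## VI. Error estimation

Under the hypotheses of Theorem 1(i), almost every $\rho$ has a finite constant $\kappa(\rho)$ such that

$$
\|\sigma-\rho\|_{\rm HS}\le\kappa(\rho)\,\|\mathcal P_k(\sigma-\rho)\|_{\rm HS}
$$

for all states $\sigma$ of rank at most $r$. Near $\rho$, this follows from injectivity on the tangent space. Away from $\rho$, it follows from uniqueness and compactness.

Let $\widehat R$ be the PQST estimate of $\mathcal P_k(\rho)$, and let $\widehat\rho$ be a least-squares fit to it among states of rank at most $r$. Then $\|\widehat\rho-\rho\|_{\rm HS}\le2\kappa(\rho)\|\widehat R-\mathcal P_k(\rho)\|_{\rm HS}$. The mean squared error of the whole matrix is therefore at most a constant divided by the number of shots. We do not bound $\kappa(\rho)$ in terms of $n$.

## VII. Conclusion

In the range of Theorem 1, partial shadows of order at most $k$ determine almost every rank-$r$ state exactly when they supply as many numbers as the state has parameters. This holds for a fixed family of single-qubit Pauli settings, and for ranks far larger than any fully measured principal block.

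Our proof leaves open the case $k\ge2$ with $n<80k$. The constant $80$ has not been optimized, although the formula must change once the term $r^2$ in the parameter count becomes significant. It also remains to bound the typical value of $\kappa(\rho)$, and to find a reconstruction algorithm that runs in time polynomial in $N$ up to the threshold.

## Appendix A: From rigidity to uniqueness

We prove Lemma 1 by the tangent-space method of Connelly [19]. A version for real matrices, assuming rigidity after the deletion of any row or column, is Lemma 1.5(b) of Ref. [16].

Let $\mathcal M$ be the irreducible variety of complex $N\times N$ matrices of rank at most $r$. Its dimension is $m=2Nr-r^2$. Let $\mathcal M^\circ$ be the nonempty Zariski-open set of rank-$r$ matrices $UV^T$ for which $(U,V)$ is rigid, and rigid without each row.

The Zariski closure $\mathcal Y$ of $\mathcal P_k(\mathcal M)$ is irreducible of dimension $m$. Its singular locus and the closure of $\mathcal P_k(\mathcal M\setminus\mathcal M^\circ)$ have smaller dimension. The image of a generic $M=UV^T$ therefore avoids both.

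Suppose that $M'\in\mathcal M$ has the same image as such an $M$. Then $M'=U'V'^T$ lies in $\mathcal M^\circ$, and

$$
\mathcal P_k\,T(U',V')=\mathcal P_k\,T(U,V),
$$

because both sides equal the $m$-dimensional tangent space of $\mathcal Y$.

Let $v$ be a column of $V'$. For each $x$, the matrix $|x\rangle v^T$ belongs to $T(U',V')$, so some $R_x\in T(U,V)$ has the same measured entries. Rigidity without row $x$ forces $R_x=|x\rangle w_x^T$ with $w_x\in\operatorname{col}V$. For a column $u$ of $U$, the matrix

$$
uv^T-\sum_xu_x|x\rangle w_x^T
$$

belongs to $T(U,V)$ and is annihilated by $\mathcal P_k$. It is therefore zero. Choosing $x$ with $u_x\ne0$ gives $v\in\operatorname{col}V$. It follows that $M'-M\in T(U,V)$, and rigidity gives $M'=M$.

Uniqueness thus holds outside the zero set of a nonzero polynomial $F(U,V)$. The function $F(G,\overline G)$ is a nonzero polynomial in the real and imaginary parts of $G$, so it vanishes on a null set. Uniqueness is unaffected by normalizing the trace, which proves the lemma. ∎

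## Appendix B: The extreme types

We prove Lemma 2. For type $(0,D)$, each row of Eq. (2) is a separate $D\times D$ linear system, which is invertible for generic $V$.

For type $(D-1,1)$, let $V$ be the all-ones vector. Whenever $U$ has independent columns on every ball, there is a nonzero vector $h_y$ supported on $\Gamma(y)$ with $h_y^TU=0$, unique up to scale. Its entries can be taken to be signed minors of $U$. We claim that the $N-D$ vectors $h_y$ with $y\notin\Gamma(0)$ are independent for generic $U$.

One example suffices. Let the columns of $U$ be the characters $x\mapsto(-1)^{z\cdot x}$ with $1\le|z|\le k$. A vector in $\operatorname{col}U$ is a polynomial of degree at most $k$ in the bits, so it is zero if it vanishes on a ball of radius $k$. The symmetric matrix

$$
K=\prod_{j=1}^k(W-j\mathbb 1),\qquad W=\sum_{i=1}^n\frac{\mathbb 1-X_i}{2},
$$

satisfies $\mathcal P_k(K)=K$ and $\ker K=\operatorname{col}U$. It is nonzero and translation invariant, so its rows are the vectors $h_y$. A dependency among the rows $y\notin\Gamma(0)$ would be a vector of $\ker K$ vanishing on $\Gamma(0)$. This proves the claim.

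Now take $U$ generic, so that any $D-1$ of its rows are also independent, and delete row $0$. A solution $\Phi\in\mathbb C^{N-1}$ of Eq. (2) is annihilated by the $N-D$ independent vectors above. It lies in a space of dimension $D-1$, which must be $\operatorname{col}U$. After subtracting a trivial solution, we have $\Phi=0$. The equations in column $y$, of which at least $D-1$ remain, then force row $y$ of $\Psi$ to vanish. ∎

## Appendix C: Adding one qubit

### 1. Redundant equations have large rank

A *stress* of $(U,V)$ is a matrix $H=\mathcal P_k(H)$ with $HV=0$ and $H^TU=0$. Equivalently, $\sum_{x,y}H_{xy}M_{xy}=0$ for all $M\in T(U,V)$. Stresses are the linear dependencies among the equations (2).

**Lemma 5.** *Let $a+b=D$ with $a,b\ge1$, and suppose that generic pairs of type $(a,b)$ are rigid. The stresses of a generic pair form a space of dimension $ab$, and every nonzero stress has rank at least $N/(abD)$.*

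*Proof.* The dimension is $ND-\dim T(U,V)=ab$. For one rigid pair, choose a set $R$ of at most $ab$ rows on which no nonzero stress vanishes identically. This is a maximal-rank condition on the pair. By translation symmetry, a generic pair satisfies it for every translate of $R$.

The nonzero rows of a nonzero stress $H$ thus meet every translate of $R$, so there are at least $N/(ab)$ of them. Choose $\operatorname{rank}H$ columns that span $\operatorname{col}H$. Every nonzero row has a nonzero entry in one of these columns, and each column has at most $D$ nonzero entries. Hence $D\operatorname{rank}H\ge N/(ab)$. ∎

### 2. A specialized pair

We now prove Lemma 4. Put $N'=2^{n-1}$, $a=a_++a_-$, $b=b_++b_-$, $p=a_+-a_-$ and $q=b_+-b_-$. Group the rows by their last bit and set

$$
U=\begin{pmatrix}A_0&P_0&0\\A_1&0&P_1\end{pmatrix},\qquad
V(\varepsilon)=\begin{pmatrix}B_0&Q_0&\varepsilon E\\B_1&0&Q_1\end{pmatrix}.
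$$

The blocks $A_i,P_i,B_i,Q_i$ have $N'$ rows and $p,a_-,q,b_-$ columns, respectively. The first column of $E$ is a vector $\eta$, and its other columns are zero. Write $U_i=(A_i,P_i)$ and $V_i=(B_i,Q_i)$.

The blocks and $\eta$ will be subject to finitely many conditions, each valid for almost every choice. By Fubini's theorem, they can be met together. To begin with, we require the pairs $(U_i,V_i)$ at order $k$, and $(P_0,Q_1)$ and $(P_1,Q_0)$ at order $k-1$, to be rigid and rigid without each row.

Delete one row whose last bit is $1$. Split the rows of $\Phi$ with last bit $i$ as $(\Phi_i^*,\Phi_i^0,\Phi_i^1)$, following the three column groups of $V$. Split $\Psi$ in the same way, following $U$. The blocks of $M=\Phi V(\varepsilon)^T+U\Psi^T$ are

$$
M_{ij}=\Phi_i^*B_j^T+\Phi_i^jQ_j^T+A_i(\Psi_j^*)^T+P_i(\Psi_j^i)^T+\varepsilon\,\delta_{j0}\,\Phi_i^1E^T .
$$

Let $\phi$ be the first column of $\Phi_0^1$, and let $\mathcal S$ be the stress space of $(U_0,V_0)$. Pairing $M_{00}$ with a stress shows that, for $\varepsilon\ne0$, Eq. (2) implies

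$$
\phi^TH\eta=0\qquad\text{for all }H\in\mathcal S. \tag{C1}
$$

We will show that at $\varepsilon=0$ the combined system (2), (C1) has only trivial solutions. Its solution space then has dimension at most $ab$ for all small $\varepsilon$. For $\varepsilon\ne0$, Eq. (C1) is redundant. Hence $(U,V(\varepsilon))$ is rigid without the chosen row for small $\varepsilon\ne0$, as required.

Set $\varepsilon=0$. Trivial solutions satisfy Eq. (C1), since for them $\phi\in\operatorname{col}U_0$. Rigidity of the diagonal blocks gives matrices $C_0,C_1$ with

$$
(\Phi_i^*,\Phi_i^i)=U_iC_i,\qquad(\Psi_i^*,\Psi_i^i)=-V_iC_i^T .
$$

Trivial solutions realize every choice of $C_0,C_1$ whose upper left $p\times q$ blocks agree. Subtracting one, we may assume that $C_0=0$ and that $C_1$ vanishes outside its upper left block, which we call $C$. The off-diagonal equations become

$$
\mathcal P_{k-1}\big(\Phi_0^1Q_1^T+P_0(\Psi_1^0)^T-A_0CB_1^T\big)=0, \tag{C2}
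$$

$$
\mathcal P_{k-1}\big(\Phi_1^0Q_0^T+P_1(\Psi_0^1)^T+A_1CB_0^T\big)=0. \tag{C3}
$$

Of these two, only Eq. (C3) has a deleted row. If $C=0$, rigidity of the off-diagonal blocks gives $M=0$, and the solution is trivial. It remains to show that Eqs. (C1) and (C2) force $C=0$. We may assume $p,q\ge1$.

### 3. Eliminating the relative motion

By Lemma 5 and $2^n\ge D^5$, we have $\dim\mathcal S=a_+b_+$, and every nonzero $H\in\mathcal S$ satisfies

$$
\operatorname{rank}H\ge 4N'/D^3\ge2D^2. \tag{C4}
$$

Let $Q'$ be $Q_1$ without its first column. For $u\in\mathbb C^{N'}$, let $\nu(u)$ be the dimension of the space of solutions $(\Phi',\Psi',\xi)$ of

$$
\mathcal P_{k-1}\big(\Phi'Q'^T+P_0\Psi'^T-u\xi^T\big)=0. \tag{C5}
$$

We make three successive choices.

**(a)** *For generic $A_0$, every nonzero $u\in\operatorname{col}A_0$ has $\nu(u)\le D^2$.*

By assumption 2 of Lemma 4, generic $P_0$, $Q'$ and $u$ give $\nu(u)=(a_-+1)(b_--1)\le D_-^2$. Fix such $P_0$ and $Q'$. Changing one entry of $u$ alters at most $D_-$ equations, and so changes $\nu$ by at most $D_-$.

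The set $Z=\{u:\nu(u)>D^2\}$ is a Zariski-closed cone. Suppose it has a component of codimension $m<p$. That component projects with dense image onto some set of $N'-m$ coordinates. Some point of $Z$ therefore differs from a generic $u$ in at most $m$ entries. At that point $\nu\le D_-^2+D_+D_-\le D^2$, a contradiction. Thus $Z$ has codimension at least $p$, and a generic $p$-dimensional subspace contains no nonzero point of it.

**(b)** *For generic $B_1$, no solution of Eq. (C2) with $C\ne0$ satisfies $H^T\phi=0$ for a nonzero $H\in\mathcal S$.*

Fix nonzero $C$ and $H$. Let $\mathcal L(C,H)$ be the linear space of matrices $B_1$ for which such a solution exists. Choose a nonzero column $c$ of $C$, say column $l$. Consider the matrices $B_1$ whose column $l$ is an arbitrary vector $\xi$ and whose other columns vanish. For these, $A_0CB_1^T=u\xi^T$ with $u=A_0c\ne0$.

Regard $\xi$ as a further unknown in Eq. (C2). The solutions with $\phi=0$ are those of Eq. (C5). By (a) and Eq. (C4), the solutions with $H^T\phi=0$ have dimension at most

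$$
\dim\ker H^T+\nu(u)\le N'-2D^2+D^2=N'-D^2 .
$$

The possible vectors $\xi$ therefore have codimension at least $D^2$, and so does $\mathcal L(C,H)$.

Up to scaling each entry of the pair, $(C,H)$ ranges over a variety of dimension less than $pq+a_+b_+\le D^2/2$. The union of all $\mathcal L(C,H)$ thus lies in a proper algebraic subset, which a generic $B_1$ avoids.

**(c)** *For generic $\eta$, Eqs. (C1) and (C2) force $C=0$.*

Let $\mathcal C$ be the linear space of matrices $C$ for which Eq. (C2) is solvable. Since $(P_0,Q_1)$ is rigid, $C$ determines $\phi$ up to a vector in $\operatorname{col}P_0$. Every $H^T$ annihilates such vectors. Hence $(H,C)\mapsto H^T\phi$ is a well-defined bilinear map on $\mathcal S\times\mathcal C$.

By (b), this map is injective in $H$ for each $C\ne0$. For that $C$, the vectors $\eta$ satisfying Eq. (C1) form a subspace of codimension $a_+b_+\ge pq$. Up to scale, $C$ ranges over a variety of dimension at most $pq-1$. A generic $\eta$ therefore lies in none of these subspaces. This completes the proof of Lemma 4. ∎

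## Appendix D: The induction

We prove the following statement by induction on $k$.

**Claim.** *If $a+b=D(n,k)$, $1\le b\le a$ and $\Pi:=n-\lceil\log_2b\rceil\ge64k$, then $(n,k;a,b)$ is good.*

For $n\ge34k$, Eq. (1) gives $\lceil\log_2b\rceil\le\log_2D\le n/5$, so

$$
\Pi\ge4n/5. \tag{D1}
$$

The claim therefore implies Theorem 2. Its case $k=1$ is Lemma 3, so let $k\ge2$.

We use the elementary bounds, valid for $m\ge j\ge1$,

$$
\frac{m-j}{j}\le\frac{D(m-1,j)}{D(m-1,j-1)}\le\frac mj . \tag{D2}
$$

The lower bound follows by comparing $\binom{m-1}{i}$ with $\binom{m-1}{i-1}$ for each $1\le i\le j$. The upper bound follows because the ratio is at most $1+\binom{m-1}{j}/\binom{m-1}{j-1}$.

### 1. The sequence of reductions

Starting from $m=n$, repeatedly replace $(m,k;a,b)$ by $(m-1,k;a_+,b_+)$, and stop when $b=1$. With $d=D(m-1,k-1)$, choose

$$
b_-=\begin{cases}
d,&b\ge2d\quad\text{(full step)},\\
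\lfloor d/2\rfloor,&d<b<2d\quad\text{(partial step)},\\
\lfloor b/2\rfloor,&2\le b\le d\quad\text{(halving step)},
\end{cases}
$$

and put $a_-=d-b_-$, $a_+=a-a_-$ and $b_+=b-b_-$.

Consider any initial part of the sequence in which every step starts from $m\ge34k$. There $d\ge m\ge68$. By Eq. (D2), $D(m-1,k)\ge33d$, and $d$ shrinks by a factor of at most $1+1/33<1.04$ in each step.

Each step has $1\le b_-\le b_+$. Since $a\ge D(m,k)/2\ge17d$, it also has $a_-\le a_+$. The inequality $b\le a$ persists, because a full step leaves $a$ unchanged and the other steps have $b_+<2d\le a_+$. Together with Eq. (1), this verifies the numerical hypotheses of Lemma 4.

### 2. The number of steps

A partial step takes $\theta=b/d$ to at most $1.04(\theta-0.49)$. Starting from $\theta<2$, the successive values are below $1.58$, $1.14$ and $0.68$. A halving step takes $\theta\le1$ to at most $1.04\times0.51<1$. The sequence therefore consists of some number $t$ of full steps, then at most three partial steps, and then only halving steps.

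Full steps preserve $a$, so $D(n-t,k)\ge D(n,k)/2$. By Eq. (D2), each step divides $D(m,k)$ by at least $1+k/n$. Using $k/n\le1/64$ and Eq. (D1), we obtain

$$
t\le\frac{\ln2}{\ln(1+k/n)}\le\frac{0.7\,n}{k}\le\frac{7\Pi}{8k}.
$$

The quantity $m-\lceil\log_2b\rceil$ is unchanged by a halving step and falls by at most one in any other step. Hence

$$
m-\lceil\log_2b\rceil\ge\Pi\Big(1-\frac7{8k}\Big)-3\ge64k-59\ge34k . \tag{D3}
$$

This holds at the end of every initial part considered above. The condition $m\ge34k$ therefore never fails, and the sequence reaches $b=1$.

### 3. Reversing the sequence

The last type is good by Lemma 2. To go back through the sequence with Lemma 4, we check its two assumptions at order $k-1$.

In a full step, the required types are $(0,d)$ and $(1,d-1)$, both covered by Lemma 2. In any other step, $1\le b_-\le a_-$, and Eq. (D3) gives

$$
m-1-\lceil\log_2b_-\rceil\ge64k-60\ge64(k-1).
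$$

The induction hypothesis shows that $(a_-,b_-)$ is good. It also covers $(a_-+1,b_--1)$, unless $b_-=1$, in which case Lemma 2 applies. Thus every type in the sequence is good, which proves the claim and Theorem 2. ∎
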